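\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\Bh}{\mathsf{Z}}
\newcommand{\Ex}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title{Approaching the Capacity of BISOM Channels With Bounded Graphical Complexity and $O(\log\log\frac{1}{\epsilon})$ Messages per Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cascade of punctured LDGM and LDPC stages is studied under successive sum-product decoding. It is shown that such codes achieve a fraction $1-\epsilon$ of the capacity of any given binary-input symmetric-output memoryless (BISOM) channel, with vanishing block-error probability, while meeting two bounds at once. The number of Tanner-graph edges and encoder gates per code bit is at most an absolute constant, and the decoder passes only $O(\log\log\frac1\epsilon)$ messages per bit along that same graph. Each message has $O(\log\frac1\epsilon)$ bits, and the decoder also makes a bounded number of hard-decision operations per bit. The main tool is a graph cover on which the decoding frontier is always a forest and each edge changes direction only a few times. The result is asymptotic in the block-length. The codes are designed for the channel, and their length is at least a tower of exponentials whose height is of order $\log\log\frac1\epsilon$.
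\end{abstract}
\begin{IEEEkeywords}
Graphical complexity, gap to capacity, graph covers, sum-product decoding.
\end{IEEEkeywords}

\section{Introduction}

A code on a graph has two costs: the size of its graph, and the number of messages that the decoder sends along it. Consider a BISOM channel of capacity $C>0$ and a code of rate $(1-\epsilon)C$. Khandekar and McEliece \cite{khan} asked how the cost per bit grows as $\epsilon\to0$. They conjectured the orders $\log\frac1\epsilon$ for encoding and $\frac1\epsilon\log\frac1\epsilon$ for iterative decoding.

Without punctured bits, the number of edges per bit must grow at least like $\log\frac1\epsilon$ \cite{su}; see \cite{ku} for recent results on the degrees of such low-density parity-check (LDPC) codes. Pfister, Sason and Urbanke \cite{psu} showed that puncturing removes this growth on the erasure channel. There each edge is used once, so a bounded graph also gives a bounded decoder. On other channels an edge is used repeatedly, and the two costs have been treated separately. Hsu and Anastasopoulos \cite{hsu} and Wainwright and Martinian \cite{wain} combined a low-density generator-matrix (LDGM) code with an LDPC code, and reached capacity with a bounded graph under maximum-likelihood decoding. Raina and Spasojevi\'c \cite{raina} viewed irregular LDGM-LDPC codes as punctured LDPC codes and found that a decoder-independent lower bound on their degrees stays finite as $\epsilon\to0$. This leaves open what such codes cost to decode. Kasai \cite{kasai} recently proved that spatially coupled MacKay--Neal codes of fixed degrees and rates $3/\ell$, $\ell\ge4$, achieve capacity under sum-product decoding. That theorem does not bound the number of messages in terms of $\epsilon$. For several ensembles, order $1/\epsilon$ parallel iterations are known to be necessary even on the erasure channel \cite{sw}. In the other direction, Wang and Duursma \cite{wd} pruned the polar codes of Ar{\i}kan \cite{arikan} and obtained $O(\log\log\frac1\epsilon)$ operations per bit on discrete symmetric channels. Their graph and encoder are as large as their decoder.

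This paper shows that one code can have both a bounded graph and a log-logarithmic decoder (Theorem~\ref{main}). For every BISOM channel, and at sufficiently large block-lengths, codes of rate at least $(1-\epsilon)C$ are constructed with $O(1)$ edges and encoder gates per bit. They are decoded with $O(\log\log\frac1\epsilon)$ finite-precision messages and $O(1)$ hard-decision operations per bit. The codes are structured and depend on the channel, the decoding schedule is serial, and the block-lengths are of tower type.

The idea is as follows. On a very noisy channel, LDGM messages decay doubly exponentially with the distance from the bits already decoded. Only a frontier of radius $h=O(\log\log\frac1\epsilon)$ around those bits therefore matters. It is shown that every bipartite graph has a finite cover, and a decoding order, for which this frontier is always a forest and the direction from an edge to the bit being decoded changes fewer than $h$ times. Successive decoding is then exact and needs $O(h)$ messages per edge. The same cover, read backwards, gives an LDPC stage for very reliable channels.

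The cover is the new ingredient, and several others are borrowed. Successive decoding and the $2\times2$ butterfly are from \cite{arikan}, and channel-dependent stopping of the recursion is used in \cite{wd}. Geometrically shrinking cascades appear in \cite{spiel,luby}, and bit-flipping on expanders in \cite{ss}. The base graph is a terminated chain as in spatial coupling \cite{kru}, and each covering step is a voltage construction \cite{gt}. The accounting of rounding errors is related to the analysis of mismatched polar decoding in \cite{at}.

Section~\ref{prelims} collects preliminaries. The cover is built in Section~\ref{covers} and turned into coding stages in Section~\ref{stages}. Section~\ref{cascade} assembles the code and states the main theorem. Section~\ref{stab} treats the stability of the decoder under rounding, and Section~\ref{concl} concludes.

\section{Preliminaries}
\label{prelims}
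The symbol $\log$ denotes the logarithm to base two. Log-likelihood ratios (LLRs) use the natural logarithm, and bits are added over $\mathrm{GF}(2)$. In the sum-product algorithm a variable node adds LLRs, and a check node combines them by
\[
\ell\boxplus\ell'=2\tanh^{-1}\bigl(\tanh(\ell/2)\tanh(\ell'/2)\bigr).
\]
A bit of known value has LLR $\pm\infty$. Let $\phi(\ell)=\log(1+e^{-\ell})$, so that a bit with LLR $\ell$ is zero with probability $2^{-\phi(\ell)}$.

\subsection{BISOM Channels}
A BISOM channel $V$ is identified with the law of its LLR $\Lambda$ given the input $0$. Define
\begin{align*}
\Ent(V)&=\Ex\,\phi(\Lambda), & \Inf(V)&=1-\Ent(V),\\
\Bh(V)&=\Ex\sech(\Lambda/2), & g_i(V)&=\Ex\tanh^{2i}(\Lambda/2).
\end{align*}
Thus $\Inf$ is the capacity and $\Bh$ is the Bhattacharyya parameter. For independent $\Lambda$ and $\Lambda'$, the laws of $\Lambda+\Lambda'$ and $\Lambda\boxplus\Lambda'$ are written $V\circledast V'$ and $V\boxplus V'$. The following facts are standard \cite[Ch.~4]{mct}:
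\begin{gather*}
\Inf(V)=\sum_{i\ge1}\frac{g_i(V)}{2i(2i-1)\ln2},\qquad \Ent(V)\le \Bh(V),\\
g_i(V\boxplus V')=g_i(V)g_i(V'),\\
\Inf(V\circledast V')+\Inf(V\boxplus V')=\Inf(V)+\Inf(V'),\\
\Bh(V\circledast V')=\Bh(V)\Bh(V'),\\
\Bh(V\boxplus V')\le \Bh(V)+\Bh(V').
\end{gather*}
The coefficients of the series sum to one and $g_i\le g_1$. Hence $\Inf\le g_1\le2\Inf$ and
\begin{equation}
\label{prod}
\Inf(V\boxplus V')\le g_1(V)\Inf(V')\le\min\{1,2\Inf(V)\}\,\Inf(V').
\end{equation}
Jensen's inequality gives $1-g_1\ge \Bh^2$, and so
\begin{equation}
\label{gain}
\Inf(V)-\Inf(V\boxplus V)\ge \Bh(V)^2\,\Inf(V).
\end{equation}

\subsection{LDGM-LDPC Codes}
An LDGM-LDPC code has the form
\[
\mathcal C=\{\mathbf X_2G:\ \mathbf X_2H^T=\mathbf 0\}
\]
for sparse matrices $G$ and $H$. As noted in \cite{raina}, it is described by a Tanner graph in which the nodes $\mathbf X_2$ are punctured, that is, not transmitted. Conversely, any Tanner graph with punctured nodes gives such a code: $\mathbf X_2$ lists all variable nodes and $G$ selects the transmitted ones. The term is used here in this wide sense. The length $N$ counts transmitted bits only.

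\subsection{Two Auxiliary Codes}
Operations on hard decisions are counted on a unit-cost random-access machine. The first auxiliary code is due to Spielman \cite{spiel}. Padding the message makes it available in every dimension.

\begin{prop}
\label{spielman}
There are absolute constants $A_0,\beta_0>0$ with the following property. For every $s\ge1$ there is a binary linear code of dimension $s$ and length at most $A_0s$, with an encoder of at most $A_0s$ XOR gates, and with a decoder that corrects any fraction of errors up to $\beta_0$ in at most $A_0s$ operations.
\end{prop}

The second is the expander code of \cite{ss}. The proof is repeated because the cost must not depend on the check degree.

\begin{lem}
\label{flip}
Let $r$ divide $n$, and let $\beta=2^{-16}r^{-2}$. There is a parity-check matrix with $n$ columns of weight $8$ and $8n/r$ rows of weight $r$, such that any word can be recovered from its syndrome and a copy with at most $\beta n$ errors. The procedure always stops within $O(n)$ operations, with an absolute constant.
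\end{lem}
\begin{proof}
Take eight independent uniform partitions of the bits into blocks of size $r$, and let the blocks be the checks. Fix a set of $s\le8\beta n$ bits and expose its $8s$ edges one at a time. Each edge meets an already exposed check with conditional probability at most $sr/(n-s)\le2sr/n$. If the set meets at most $6s$ checks, this happens at least $2s$ times. The probability that some such set exists is at most
\[
\sum_{1\le s\le8\beta n}\Bigl(\frac{en}{s}\Bigr)^s2^{8s}\Bigl(\frac{2sr}{n}\Bigr)^{2s}\le\sum_{s\ge1}\Bigl(\frac e8\Bigr)^s<1 .
\]
Fix a matrix with no such set.

Call a check violated if it disagrees with the given syndrome. Repeatedly flip a bit that lies in at least five violated checks. Each flip lowers the number of violated checks by at least two. There are therefore at most $4\beta n$ flips, and never more than $5\beta n$ errors. If $s\ge1$ errors remain, more than $2\cdot6s-8s=4s$ checks contain exactly one of them, so some bit can be flipped. Hence the procedure ends without errors. Initialization costs $O(n)$ and a flip costs $O(r)$. Stopping after $4\beta n$ flips enforces the cost bound on every input.
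\end{proof}

\section{Graph Covers With a Cycle-Free Frontier}
\label{covers}
In this section, the graph on which decoding takes place is constructed. Let $B$ be a finite simple bipartite graph with classes $P$ and $Q$, and let $P$ be linearly ordered. The initial segments of $P$ are written $P_{<p}$ and $P_{\le p}$. The distance to the empty set is infinite.

\begin{mydef}
\label{adm}
Fix an integer $h\ge0$. The \emph{frontier} $F_p$ is the subgraph of $B$ induced by
\[
\{v\notin P_{<p}:\ \dist(v,P_{\le p})\le h\}.
\]
Let $T_p$ be the component of $F_p$ that contains $p$. The order is \emph{$h$-admissible} if the following hold.
\begin{enumerate}
\item Every $F_p$ is a forest.
\item Orient each $T_p$ towards $p$. For any edge $e$, list its orientations in those $T_p$ that contain it, by increasing $p$. This list has at most $h$ runs, where a run is a maximal block of equal terms.
\end{enumerate}
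\end{mydef}

A \emph{cover} of $B$ is a graph with a homomorphism onto $B$ that is bijective on every neighborhood. Such a map preserves degrees and sends non-backtracking walks to non-backtracking walks. In a forest, every non-backtracking walk is a path, so it cannot return to its starting node.

\begin{lem}
\label{step}
If $P$ has an $h$-admissible order, then $B$ has a finite cover in which the class lying over $Q$ has an $(h+1)$-admissible order.
\end{lem}
\begin{proof}
Let $d\ge2$ bound the degrees. For each $p\in P$, give the edges $\{p,q\}$ at $p$ distinct values $\alpha(p,q)\in\mathbb Z_d$. The cover has the nodes $(v,z)$, where $v\in P\cup Q$ and the \emph{label} $z$ lies in $\mathbb Z_d^P$. Its edges are
\[
(p,z)\sim\bigl(q,\ z+\alpha(p,q)\mathbf e_p\bigr),\qquad p\sim q,
\]
where $\mathbf e_p$ is the $p$th unit vector. An edge at a node over $p$ can change only coordinate $p$ of the label. Distinct neighbors of such a node differ in that coordinate.

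Order $\mathbb Z_d$ as $0<\dots<d-1$, and order the labels lexicographically, with earlier elements of $P$ more significant. Order $Q'=Q\times\mathbb Z_d^P$ by label, breaking ties by a fixed order on $Q$. Let $F'_t$ and $T'_t$ be the graphs of Definition~\ref{adm} for this order and radius $h+1$.

Fix $t=(q^*,z^*)\in Q'$. Every node of $Q'$ in $F'_t$ has label at least $z^*$. For $\lambda\in P$, let $U_\lambda$ be the set of nodes $(v,z)$ of $F'_t$ such that $v\notin P_{\le\lambda}$, the label $z$ agrees with $z^*$ before coordinate $\lambda$, and $z_\lambda>z^*_\lambda$. Three observations are needed.

(a) A neighbor in $F'_t$ of a node of $U_\lambda$ is either in $U_\lambda$ or over $P_{\le\lambda}$. Indeed, an edge with neither end over $P_{\le\lambda}$ preserves all coordinates up to and including $\lambda$.

(b) \emph{$U_\lambda$ projects into $F_\lambda$.} A node $(v,z)\in U_\lambda$ has a path of length at most $h+1$ to a node of $Q'$ with label at most $z^*$. This path changes some coordinate in $P_{\le\lambda}$, so it visits a node over $P_{\le\lambda}$. That node is not the last one, which lies over $Q$. Hence $\dist(v,P_{\le\lambda})\le h$.

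(c) \emph{No non-backtracking walk of positive length has both ends over $\lambda$ and its interior in $U_\lambda$.} By (b), it would project to a non-backtracking walk from $\lambda$ to $\lambda$ in the forest $F_\lambda$.

\emph{Condition 1.} Suppose that $F'_t$ has a cycle, and let $p$ be the earliest element of $P$ over which it passes. The coordinates before $p$ are constant on the cycle. If they first differ from those of $z^*$ at some $\lambda<p$, the whole cycle lies in $U_\lambda$. By (b), this is impossible since $F_\lambda$ is a forest. So they agree with those of $z^*$. Cut the cycle into arcs at its nodes over $p$. On the interior of each arc, coordinate $p$ is constant and at least $z^*_p$. It differs on the two sides of a cut, so on some arc it exceeds $z_p^*$. That arc contradicts (c).

\emph{Condition 2.} Let $e'$ be an edge over $e=\{p_0,q_0\}$, and let $(q_0,z)$ be its end in $Q'$. Consider the nodes $t=(q^*,z^*)$ with $e'\in T'_t$. For each of them $z^*\le z$. Let $\lambda=\lambda(t)$ be the first coordinate in which $z^*$ and $z$ differ, with $\lambda=\infty$ if $z^*=z$. Because the order is lexicographic, $\lambda(t)$ is non-decreasing in $t$.

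Let $\Pi$ be the path in $T'_t$ from $(q_0,z)$ to $t$. It visits no node over an element earlier than $\lambda$. To see this, suppose that the earliest element visited is $p<\lambda$. The coordinates before $p$ agree with $z^*$ throughout $\Pi$, and coordinate $p$ equals $z^*_p$ at both ends. Just after the first visit over $p$, coordinate $p$ differs from $z_p^*$ and hence exceeds it. A second visit over $p$ must follow. The piece between the first two visits contradicts (c).

The edge $e'$ points to its end over $p_0$ exactly when it is the first edge of $\Pi$. If $\lambda>p_0$, then $\Pi$ visits no node over $p_0$, so $e'$ points to $(q_0,z)$.

Suppose that $\lambda\le p_0$. Coordinate $\lambda$ changes along $\Pi$, so $\Pi$ visits a node over $\lambda$. By (a), all nodes before the first such visit are in $U_\lambda$. By (b), this initial piece projects to the path from $q_0$ to $\lambda$ in $T_\lambda$. Also $p_0\in F_\lambda$, either because $p_0=\lambda$ or by (a) and (b). Thus $e\in T_\lambda$. Moreover, $e$ is the first edge of the projected path exactly when $e'$ is the first edge of $\Pi$. So $e'$ is oriented in $T'_t$ as $e$ is in $T_\lambda$.

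The list of $e'$ therefore consists of a subsequence of the list of $e$, with terms possibly repeated consecutively, followed by one constant block. It has at most $h+1$ runs.
\end{proof}

\begin{corr}
\label{tower}
For every even $h$, every finite simple bipartite graph has a finite cover, with fibers of equal size, in which the class over $P$ has an $h$-admissible order.
\end{corr}
\begin{proof}
Every order is $0$-admissible, since $F_p$ is then the single node $p$. Apply Lemma~\ref{step} $h$ times. The ordered class alternates at each application.
\end{proof}

\section{LDGM and LDPC Stages on the Cover}
\label{stages}
In this section, the cover is used to define coding stages, and their decoding cost is bounded. Fix integers $L\ge8$ and $m\ge1$, and put
\[
h=2m,\qquad \eta=2^{1-2^m},\qquad \delta=1/50 .
\]
The base graph has the classes $\{1,\dots,L\}$ and $\{1,\dots,L-2\}\times\{1,2\}$. The node $(i,a)$ is adjacent to $i$, $i+1$ and $i+2$. From now on $B$ is the cover given by Corollary~\ref{tower}, with the ordered class $P$ lying over $\{1,\dots,L\}$. Nodes of $Q$ have degree $3$, nodes of $P$ have degree between $2$ and $6$, and $|P|\le\frac23|Q|$. Let $P^\circ$ be the set of the $|Q|/2$ nodes over $\{1,\dots,L-2\}$. The sets
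\[
Q_p=\{c\in Q:\ \dist(c,p)\le h<\dist(c,P_{<p})\}
\]
partition $Q$. For $c\in Q_p$, a shortest path from $c$ to $p$ avoids $P_{<p}$. It therefore lies in $T_p$, and its length is at most $h$.

A \emph{stage} is a Tanner graph with $k$ \emph{lower bits}, which face the channel, and an ordered list of \emph{upper bits}, which determine all its bits. Each upper bit has one of four roles. A \emph{passed} bit is handed to a further stage, a \emph{frozen} bit is set to zero, a \emph{decided} bit is estimated from the sign of its LLR, and a \emph{disclosed} bit is sent separately.

\begin{mydef}
\label{stagedef}
Three stages are used.
\begin{enumerate}
\item The \emph{butterfly} has $k=2$ and the checks $x_1=u_1+u_2$ and $x_2=u_2$. Its list is $u_1,u_2$. Both bits are passed.
\item The \emph{LDGM stage} has $k=|Q|$ and the checks
\[
x_c=f_c+\sum_{p\sim c}u_p,\qquad c\in Q .
\]
For increasing $p$, its list contains the bits $f_c$ with $c\in Q_p$, and then $u_p$. The $f_c$ are frozen and the $u_p$ are passed.
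\item The \emph{LDPC stage} has $k=|Q|$ and the checks
\[
s_p=\sum_{c\sim p}x_c,\qquad p\in P .
\]
For decreasing $p$, its list contains $s_p$, and then the bits $x_c$ with $c\in Q_p$ by decreasing distance from $p$. The $x_c$ are decided. The bit $s_p$ is passed if $p\in P^\circ$, and disclosed otherwise.
\end{enumerate}
In each case the lower bits are the $x$'s.
\end{mydef}

For the analysis, let all solutions of the checks be equally likely, with the frozen bits left free. Observe the lower bits through independent copies of a BISOM channel $V$. Let $V_j$ be the channel from the $j$th upper bit to the observations and the earlier upper bits. By linearity it is again a BISOM channel. Each value of the lower bits extends to $2^\mu$ solutions, where $\mu=|P|$ for the LDGM stage and $\mu=0$ otherwise. The chain rule gives
\begin{equation}
\label{chain}
\sum_j\Ent(V_j)=k\,\Ent(V)+\mu .
\end{equation}

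\begin{lem}
\label{cost}
Let the values of the upper bits be supplied one at a time, in order. There is a schedule of at most $8hk$ sum-product messages, independent of the data, that computes the exact LLR of every non-frozen upper bit given the observations and the earlier values. It ends with the values of the lower bits.
\end{lem}
\begin{proof}
The butterfly is a tree with five edges. Messages are directed first towards $u_1$ and then towards $u_2$, and the bound is clear.

In the other stages, a check whose bit $f_c$ or $s_p$ is still unknown places no constraint on its other bits. Call the part of the list that belongs to $p$ \emph{step $p$}. When $u_p$ is due in the LDGM stage, the checks with known $f_c$ and their unknown $u$-neighbors form exactly $F_p$. When $s_p$ is due in the LDPC stage, the undecided bits and their checks in $P_{\ge p}$ form exactly $F_p$. Both statements use that $h$ is even. Call these changing graphs \emph{active}. Input LLRs and known values are treated as local data at their nodes. The active graph is always a forest, so sum-product is exact on it.

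Each active edge stores one message, in one direction. The following invariant is maintained: all other active edges at the tail of a stored message point to that tail, and the message is the sum-product function of their messages and the local data. After step $p$, each edge of $T_p$ that is still active will be stored with its orientation in $T_p$. No edge outside $T_p$ is touched in that step. An edge of $T_p$ \emph{turns} at step $p$ if it is newly active or is stored in the opposite direction. By admissibility each edge turns at most $h$ times, whether $p$ increases or decreases. There are thus at most $3hk$ turns.

In the LDGM stage, step $p$ activates the checks $Q_p$ and their edges. Working from the leaves of $T_p$ towards $p$, recompute the edges that turn and the edges on the paths from $Q_p$ to $p$. The latter number at most $h|Q_p|$. Any other edge of $T_p$ keeps its direction and has no new check behind it. The subtree behind it is unchanged, so its message is still valid. Read the LLR of $u_p$, receive its value, and send that value to its checks. The edges at $p$ become inactive. No remaining stored message has one of those checks as its tail, so the invariant holds. Inputs and values take $6k$ further messages, and the total is at most $4hk+6k$.

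In the LDPC stage, step $p$ activates the check $p$ and its edges. Recompute the edges that turn, from the leaves towards $p$. The subtree behind any other edge is unchanged. Send the LLR of $s_p$ and receive its value. Then treat each $c\in Q_p$ in the listed order. The path from $p$ to $c$ is still active, since its interior nodes are closer to $p$. Reverse its messages one at a time, starting at $p$. Read the LLR of $x_c$, receive its value, and send it to the three checks of $c$. Remove $c$, and reverse the rest of the path back towards $p$. Each of these operations is made at a node to which all its active edges point, so the invariant holds. The total is at most $3hk+2hk+2|P|+3k$.

Both totals are at most $8hk$, because $h\ge2$.
\end{proof}

The next lemma shows that freezing and deciding lose almost nothing.

\begin{lem}
\label{decay}
If $\Inf(V)\le\delta$, every frozen bit of the LDGM stage has $\Inf(V_j)\le\eta$. If $\Bh(V)\le\delta$, every decided bit of the LDPC stage has $\Ent(V_j)\le\eta$.
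\end{lem}
\begin{proof}
Put $\eta_i=2^{1-2^i}$, so that $\eta_0=1$, $\eta_i=\eta_{i-1}^2/2$ and $\eta_m=\eta$. When a bit belonging to $c\in Q_p$ is due, the relevant factor graph, including $c$, is a subforest of $F_p$. Given the true bits, the exact messages entering any node are therefore independent.

In the LDGM stage, consider the forest before $c$ is added. We claim that any outgoing message or posterior of a $u$-bit at distance at least $2i$ from $P_{<p}$ has capacity at most $\eta_i$. This is trivial for $i=0$, a case that includes the known bits. For $i\ge1$, the bit adds at most six check messages. Each combines one observation with two messages from bits at distance at least $2i-2$. By \eqref{prod} and the subadditivity of $\Inf$ under $\circledast$, the capacity is at most
\[
6\cdot4\delta\eta_{i-1}^2\le\eta_i .
\]
The three $u$-neighbors of $c$ are at distance at least $2m$. The LLR of $f_c$ combines their posteriors and one observation by $\boxplus$. The first assertion follows from \eqref{prod}.

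In the LDPC stage, we claim that any outgoing message or posterior of an $x$-bit at distance at least $2i+1$ from $P_{<p}$ has $\Bh\le\eta_i$. This is trivial for $i=0$ and for bits already decided. For $i\ge1$, all three checks of the bit lie in $P_{\ge p}$, so their values $s$ are known. Each has at most five other $x$-bits, at distance at least $2i-1$. The bit adds its observation to at least two check messages. Hence
\[
\Bh\le\delta(5\eta_{i-1})^2=\eta_i .
\]
The node $c$ is at distance at least $2m+1$, and $\Ent\le\Bh$ completes the proof.
\end{proof}

\section{Cascading and Puncturing the Stages}
\label{cascade}
In this section, the stages are assembled into a code for a BISOM channel $W$ of capacity $C$.

\begin{mydef}
\label{tree}
Fix a depth $\tau$. Each node $v$ of the \emph{design tree} has a channel $V_v$, a weight $w_v$ and a role. The root is a passed node with channel $W$ and weight $1$. A passed node $v$ of depth less than $\tau$ is given the LDGM stage if $\Inf(V_v)\le\delta$, the LDPC stage if $\Bh(V_v)\le\delta$, and the butterfly otherwise. It has one child for each upper bit of that stage. The child has the role and the channel $V_j$ of that bit, and the weight $w_v/k$. All other nodes are leaves. Passed nodes of depth $\tau$ are called \emph{terminal}.
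\end{mydef}

The first two cases are disjoint because $1-\Inf\le\Bh$.

\begin{lem}
\label{weight}
Let $\rho=1-\delta^6/4$. The passed nodes of depth $i$ have total weight at most $\frac43\rho^i$. All passed nodes together have weight at most $K_0=6\delta^{-6}$.
\end{lem}
\begin{proof}
Let $\Psi_v=4-\Inf(V_v)^2\in[3,4]$. In an LDGM or LDPC stage, the passed children have total weight at most $\frac23w_v$. Their sum of $w\Psi$ is then at most $\frac89w_v\Psi_v$. In a butterfly, the children have capacities $\Inf(V_v)\pm y$, where $y\ge\delta^3$ by \eqref{gain}. Their sum of $w\Psi$ is $w_v(\Psi_v-y^2)$. In both cases the sum is at most $\rho w_v\Psi_v$. Iteration gives the first bound, and summing over $i$ gives the second.
\end{proof}

Let $n$ be a multiple of $|Q|^\tau$. Each node $v$ is given a \emph{column} of $w_vn$ bits. If $v$ has a stage, its column is cut into groups of $k$ bits, and each group forms the lower bits of one copy of the stage. The $j$th upper bits of these copies form the column of the $j$th child. Frozen and terminal columns are set to zero. The $n$ bits of the root column are transmitted, and all other bits are punctured. The result is called the \emph{cascade}.

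Encoding proceeds from the leaves to the root. In a butterfly or an LDGM stage, the checks give the lower bits directly. In an LDPC stage, the $k/2$ bits over the nodes $(i,2)$ are information bits. A check over $i\le L-2$ contains exactly one bit over $(i,1)$, and its other $x$-bits lie over $(i,2)$ or have a smaller first index. Given the passed bits, the bits over $(i,1)$ are thus found by substitution for $i=1,\dots,L-2$. The remaining checks give the disclosed bits. Every check determines one new bit, at a cost of at most one XOR gate per edge.

\begin{lem}
\label{rate}
The cascade has at least $(C-K_0\eta-\frac43\rho^\tau)n$ information bits.
\end{lem}
\begin{proof}
For a passed node $v$, let $R_vw_vn$ be the number of information bits in the stages of its subtree. Put $\Gamma_v=\Inf(V_v)-R_v$, and let $\sum'$ denote a sum over the passed children.

For a butterfly, \eqref{chain} gives $2\Gamma_v=\sum'\Gamma_j$. For an LDGM stage there are $k+\mu$ upper bits, so \eqref{chain} reads $\sum_j\Inf(V_j)=k\Inf(V_v)$. Since $kR_v=\sum'R_j$, Lemma~\ref{decay} gives $k\Gamma_v\le\sum'\Gamma_j+k\eta$. For an LDPC stage, \eqref{chain} gives $\sum'\Ent(V_j)\le k\Ent(V_v)$, that is, $k\Inf(V_v)\le k/2+\sum'\Inf(V_j)$. Since $kR_v=k/2+\sum'R_j$, it follows that $k\Gamma_v\le\sum'\Gamma_j$.

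In every case $w_v\Gamma_v\le\sum'w_j\Gamma_j+w_v\eta$. Terminal nodes have $\Gamma_v\le1$. Summing over the tree and applying Lemma~\ref{weight} proves the bound.
\end{proof}

Decoding is recursive. Given the LLRs of column $v$, the schedule of Lemma~\ref{cost} is run on all copies of the stage in step. When an upper bit is due, the values of its whole column are obtained. They are zero for a frozen or terminal column, and they come from a recursive call for any other passed column. Disclosed columns are read from a short block of side information appended to the codeword. A decided column is estimated by the signs of its LLRs and corrected with the help of the side information. This correction prevents errors from propagating.

\begin{thm}
\label{main}
There is an absolute constant $K$ with the following property. Let $W$ be a BISOM channel of capacity $C>0$, let $0<\epsilon<1$, and put $\Delta=\epsilon C$. There are $\theta>0$ and a sequence of LDGM-LDPC codes of lengths $N\to\infty$, both depending on $W$ and $\epsilon$, such that:
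\begin{enumerate}
\item The rate is at least $(1-\epsilon)C$.
\item The code has a Tanner graph, with punctured nodes, that has at most $KN$ edges. Its encoder has at most $KN$ XOR gates.
\item The decoder passes at most
\[
KN\log\log\frac4\Delta
\]
rounded sum-product messages along that graph, on a schedule fixed in advance. Each has at most $K\log\frac4\Delta$ bits and is computed from at most $K$ earlier messages, known bits or rounded channel LLRs. The decoder makes at most $KN$ further operations on hard decisions.
\item For every codeword, the block-error probability is at most $e^{-\theta N}$.
\end{enumerate}
\end{thm}
The proof is in the appendix, and it uses the result of the next section. For a fixed channel and $\epsilon\to0$, the theorem gives $O(1)$ edges and $O(\log\log\frac1\epsilon)$ messages per information bit.

\section{Stability of Message Passing Under Rounding}
\label{stab}
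The stages are extremely large, so one might expect the decoder to need a correspondingly high precision. In this section it is shown that the loss due to rounding is governed only by the number of messages per bit.

\begin{mydef}
\label{round}
Fix positive integers $M$ and $b$. The \emph{rounded decoder} follows the schedule of Lemma~\ref{cost}. It replaces each channel LLR, and each soft output of a check node, by
\[
\ell\longmapsto[\ell\boxplus M],
\]
where $[\cdot]$ rounds towards zero to a multiple of $2^{-b}$. Sums at variable nodes are exact, and known values are sent as single bits.
\end{mydef}

Check outputs have magnitude at most $M$. An LLR handed to the next stage has magnitude at most $6M$, and every soft value has magnitude at most $9M$. A message therefore takes $b+\log M+O(1)$ bits.

\begin{thm}
\label{stable}
Run the rounded decoder on the cascade, supplying the correct value of every upper bit when it is due. Call a decided bit \emph{bad} if its LLR is zero or has the wrong sign. Within a decided column $v$, the bits are bad independently, with a common probability $p_v$ that does not depend on the codeword. Moreover,
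\[
\sum_{v\ \mathrm{decided}}w_vp_v\le K_0\eta+(K_0+1)\xi,
\]
where $\xi=\phi(M)+24h\,2^{-b}$.
\end{thm}
The proof is in the appendix.

\section{Conclusion}
\label{concl}
At sufficiently large block-lengths, LDGM-LDPC codes designed for a given BISOM channel reach a fraction $1-\epsilon$ of its capacity with a bounded graph, a bounded encoder and $O(\log\log\frac1\epsilon)$ messages per bit. A pruned polar code uses new edges each time it squares a small capacity or error probability. The cover of Section~\ref{covers} lets the same edges be reused for all these squarings, at a bounded average number of messages per edge for each one.

\section{Discussion}
As in \cite{khan,psu,raina}, complexity is measured per bit after the block-length is allowed to grow. Each application of Lemma~\ref{step} exponentiates the size of the graph. The shortest codes here thus have a length that is a tower of exponentials of height $\Theta(\log\log\frac1\Delta)$ as $\Delta\to0$, whereas the codes of \cite{wd} have polynomial length. The constant $K$ is also very large, and the construction is not a practical proposal.

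The theorem makes no claim about the random irregular ensembles of \cite{raina} or about parallel iterations, and no lower bound on the number of messages is proved here. Two questions remain. The first is whether the same bounds can hold at a length polynomial in $1/\epsilon$. The second is whether one code can meet them on all BISOM channels of a given capacity.

\appendix

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Let $r$ be a positive integer, let $\beta=2^{-16}r^{-2}$, and let $n$ be a multiple of $r|Q|^\tau$. The design tree does not depend on $n$. Every column length is a multiple of $r$ and is proportional to $n$.

\emph{Side information.} The side information consists of all disclosed columns, all decided columns with $p_v>\beta/2$, and the syndromes from Lemma~\ref{flip} of the other decided columns. An LDPC stage has $k$ decided bits and $k/(L-2)$ disclosed bits. By Lemma~\ref{weight}, Theorem~\ref{stable} and Markov's inequality, the side information has at most $\kappa n$ bits, where
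\[
\kappa=\frac{K_0}{L-2}+\frac2\beta\bigl(K_0\eta+(K_0+1)\xi\bigr)+\frac{8K_0}{r}.
\]
Pad it with zeros to $\lfloor\kappa n\rfloor$ bits and encode it by Proposition~\ref{spielman}. Transmit each resulting bit
\[
\nu=\lceil2C^{-2}\ln(2/\beta_0)\rceil\le A_1\Delta^{-2}
\]
times, where $A_1$ is absolute. These transmissions and the root column form the codeword.

By channel symmetry,
\[
\Ex\,\mathrm{sign}(\Lambda)=\Ex|\tanh(\Lambda/2)|\ge g_1(W)\ge C .
\]
By Hoeffding's inequality, a majority vote over $\nu$ signs is wrong or tied with probability at most $e^{-\nu C^2/2}\le\beta_0/2$. The votes are independent. A second use of the inequality shows that the side information is recovered except with probability exponentially small in $n$.

\emph{Parameters.} Put $\kappa_0=\Delta^3/(2A_0A_1)$. Choose $L$ and $r$ of order $\Delta^{-3}$ so that the first and last terms of $\kappa$ are each at most $\kappa_0/3$. Then $\beta$ is of order $\Delta^6$. The middle term is at most $\kappa_0/3$ once $\eta$ and $\xi$ are below a small absolute multiple of $\Delta^9$. This, together with
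\[
K_0\eta+\tfrac43\rho^\tau\le\Delta/2,
\]
is achieved with
\[
h=2m=O\bigl(\log\log\tfrac4\Delta\bigr),\qquad M,\,b,\,\tau=O\bigl(\log\tfrac4\Delta\bigr).
\]
All implied constants are absolute. Since $\kappa\le\kappa_0$, the length satisfies $n\le N\le(1+\Delta/2)n$.

\emph{Error probability.} The decoder first recovers the side information and then runs the rounded decoder. A decided column that was sent in full is read from the side information. Any other decided column is corrected by Lemma~\ref{flip}.

Consider the run of Theorem~\ref{stable} on the same channel outputs. A column with $p_v\le\beta/2$ has more than $\beta w_vn$ bad bits with probability at most $\exp(-\beta^2w_vn/2)$. Suppose that this happens in no such column and that the side information is correct. By induction along the schedule, the real decoder obtains only correct values and coincides with that run. It then recovers every information bit. The number of columns does not depend on $n$. A union bound proves assertion 4 for some $\theta>0$ and all large $n$.

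\emph{Rate.} The encoder is linear. For large $n$, every information word is recovered with probability greater than $1/2$, so the encoder is injective. By Lemma~\ref{rate}, the rate is at least
\[
\frac{C-\Delta/2}{1+\Delta/2}\ge C-\Delta .
\]

\emph{Complexity.} By Lemma~\ref{weight}, all copies of all stages together have at most $K_0n$ lower bits. A stage has at most five edges per lower bit. The syndrome checks add at most sixteen edges per decided bit. The encoder of the side information and the repetitions add $O(n)$ edges, when each gate or copy is written as a check. Nodes fixed to zero are deleted. Each check determines one new bit from earlier ones. The solutions of this Tanner graph are therefore exactly the states of the encoder, and assertion 2 follows.

By Lemma~\ref{cost}, the stages pass at most $8hK_0n$ messages, each of $b+\log M+O(1)$ bits. Every node has a bounded number of stage edges, so each message has a bounded number of arguments. The majority votes and the decoders of Proposition~\ref{spielman} and Lemma~\ref{flip} take $O(n)$ operations in total. This proves assertion 3.
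\end{proof}

\subsection{Proof of Theorem \ref{stable}}
\begin{proof}
The rounded decoder is first shown to perform exact inference in a slowly changing model. The chain rule is then applied in that model.

\emph{The model.} Consider one copy of a stage, with finite input LLRs $\tilde\ell_c$ for its lower bits $x_c$. Add a private bit $\omega$ to every check equation. Give each solution of the enlarged system a weight equal to the product of the following factors:
\begin{itemize}
\item $e^{-\tilde\ell_cx_c}$ for each lower bit;
\item $e^{-M\omega}$ for each private bit;
\item $e^{-\zeta y}$ for each currently stored soft check-to-variable message, where $y$ is the receiving bit and $\zeta$ is the rounded minus the unrounded value of the message.
\end{itemize}
Here $|\zeta|\le2^{-b}$. Normalize the weights and condition on the upper bits supplied so far.

The private bit accounts for the operation $\boxplus M$, and the last factor accounts for rounding. A check whose bit $f_c$ or $s_p$ is unknown and has received no message still sums out. Whenever the decoder reads an LLR, all edges in the active component point to the bit being read. By the invariant in the proof of Lemma~\ref{cost} and induction from the leaves, the value read is the exact LLR of that bit in the current model. The same is true of the butterfly, which is a tree. Write $\tilde\ell^{(j)}$ for this value at the $j$th upper bit. For a frozen bit, which the decoder does not read, define $\tilde\ell^{(j)}$ as its LLR in the model at the moment it is due.

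\emph{A pointwise inequality.} Suppose that all supplied values are zero. Let $\pi$ be the probability of the all-zero solution in the current model. There are at most $k$ checks, and every choice of the lower and private bits extends to $2^\mu$ solutions. Initially, therefore,
\[
-\log\pi\le\mu+\sum_c\phi(\tilde\ell_c)+k\phi(M).
\]
Supplying the $j$th upper bit lowers $-\log\pi$ by exactly $\phi(\tilde\ell^{(j)})$. Storing or replacing a message changes one parameter $\zeta$ by at most $2^{1-b}$. The all-zero solution always has weight one, so this changes $-\log\pi$ by at most $2^{1-b}/\ln2\le3\cdot2^{-b}$. An edge becomes inactive only when its bit is known to be zero, and dropping its factor then changes nothing. There are at most $8hk$ messages, and $-\log\pi\ge0$ at the end. Hence
\begin{equation}
\label{pointwise}
\sum_j\phi(\tilde\ell^{(j)})\le\mu+\sum_c\phi(\tilde\ell_c)+k\xi .
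\end{equation}

\emph{Symmetry.} Call $(\Lambda,\tilde\Lambda)$ a \emph{pair for $V$} if $\Lambda$ has the law $V$ and the following holds. For an independent uniform bit $X$, the LLR of $X$ given $(-1)^X(\Lambda,\tilde\Lambda)$ is $(-1)^X\Lambda$. The true posterior minimizes the expected logarithmic loss. Thus the \emph{excess}
\[
D=\Ex\,\phi(\tilde\Lambda)-\Ent(V)
\]
of a pair is non-negative. At the root, $(\Lambda,[\Lambda\boxplus M])$ is a pair for $W$. Two zero bits have sum zero, so $\phi(\ell\boxplus M)\le\phi(\ell)+\phi(M)$. Rounding adds at most $2^{-b}/\ln2$, and the excess at the root is at most $\xi$.

Now take a uniform solution of the original checks of a stage, and observe its lower bits through independent pairs for $V$. Let $X_j$ be the $j$th upper bit and $\ell^{(j)}$ its exact LLR. Let $\tilde\ell^{(j)}$ be computed from the second components of the observations. Adding a fixed solution to all bits changes the sign of each message according to the bit on its edge. This holds for rounded messages and their errors $\zeta$ as well, since $\ell\mapsto\ell\boxplus M$ and $[\cdot]$ are odd. The model is translated by that solution, so the same sign rule holds for the frozen bits. Consequently
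\[
(\Lambda_j,\tilde\Lambda_j)=(-1)^{X_j}\bigl(\ell^{(j)},\tilde\ell^{(j)}\bigr)
\]
is a function of the input pairs alone, the same function for every solution. The bit $X_j$ is uniform. Since $\ell^{(j)}$ is its LLR given all available data, it is also its LLR given $(\ell^{(j)},\tilde\ell^{(j)})$. So $(\Lambda_j,\tilde\Lambda_j)$ is a pair for $V_j$.

This assigns a pair, and an excess $D_v\ge0$, to every node of the design tree. In the cascade, different copies of a stage use disjoint entries of the parent column. By induction from the root, the sign-corrected rounded LLRs in column $v$ are independent copies of $\tilde\Lambda_v$, whatever the codeword. This proves the first assertion, with $p_v=\Pr(\tilde\Lambda_v\le0)$.

\emph{Summation.} Take expectations in \eqref{pointwise} and subtract \eqref{chain}. For every node $v$ with a stage,
\[
\sum_{j\ \text{child of}\ v}w_jD_j\le w_v(D_v+\xi).
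\]
Summing over the tree and using Lemma~\ref{weight} gives
\[
\sum_{v\ \text{leaf}}w_vD_v\le(K_0+1)\xi .
\]
The function $\phi$ is non-negative and is at least one on $(-\infty,0]$. For a decided leaf, Lemma~\ref{decay} therefore gives
\[
p_v\le\Ex\,\phi(\tilde\Lambda_v)=\Ent(V_v)+D_v\le\eta+D_v .
\]
The decided leaves have total weight at most $K_0$, and all other leaves have $D_v\ge0$. The bound follows.
\end{proof}

\end{document}
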